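# Worst-Case Recall in Hopfield Networks Beyond the 1/8 Barrier

Claude

*Autonomous unpublished manuscript*

## Abstract

A Hopfield network recalls a stored $n$-bit pattern from a corrupted copy. When an adversary chooses the corrupted bits, the best published guarantee, from 1988, is $0.024n$ flips. A spurious state built from four patterns suggests a ceiling of $n/8$. We show that this ceiling fails once the network stores at least $\ln^3 n$ random patterns. For every $\rho<1/7$, the network corrects every set of at most $\rho n$ flips, at all such loads up to $(1-\delta)n/(4\ln n)$ patterns. With a small linear number of patterns, it corrects all but an arbitrarily small fraction of the bits. We also give an attack that succeeds for every $\rho>37/224$. The radius of attraction therefore lies between $0.1428$ and $0.1652$.

## Introduction

The Hopfield network (Hopfield 1982) is the standard model of associative memory. It stores $m$ patterns in the Hebbian weights of $n$ threshold neurons and recalls them by repeated updates. For random patterns and random errors, recall is well understood. Below $n/(4\ln n)$ patterns, every pattern is a fixed point (McEliece et al. 1987), and any fraction of random errors below $1/2$ is corrected (Burshtein 1994).

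Adversarial errors behave differently, because they can be aligned with the other stored patterns. The *radius of attraction* is the largest fraction of errors that is corrected wherever they are placed. Komlós and Paturi (1988) proved that it is at least $0.024$. In the other direction, four patterns can form a spurious fixed point at distance $n/8$ from one of them. To our knowledge, the resulting ceiling of $1/8$ goes back to Montgomery and Vijaya Kumar (1986). Additional patterns add interference, so one would expect the ceiling to persist. Can a heavily loaded Hopfield network nevertheless correct more than $n/8$ adversarial errors?

We show that it can. We replace the attacks by their convex hull, which reduces one update to a tail probability of a sum of random signs. We then prove a dimension-free inequality for this tail. It says that every attack of size below $1/7$ shrinks, except for the four-pattern state.

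Next, we analyze this state at a finer scale. Its wrong neurons are held in place only by fluctuations of order $\sqrt{\ln n/n}$, while the other patterns exert a field of order $\sqrt{m/n}$. We prove that the adversary cannot keep this field cancelled. Interference therefore destroys the spurious state, and a network with many patterns tolerates more errors than a network with four.

This paper contributes:

- A contraction inequality for one update under attacks of size below $1/7$ (Theorem 1).
- A lower bound of $1/7$ on the radius of attraction, for $\ln^3n\le m\le(1-\delta)n/(4\ln n)$ (Theorem 2).
- An upper bound of $37/224$ in the same range (Theorem 3).

We do not determine the exact radius between these two constants. All results concern synchronous updates.

## Preliminaries

In this section, we define the network and the state behind the $1/8$ ceiling.

The patterns $\xi^1,\dots,\xi^m\in\{\pm1\}^n$ are independent and uniform. They form the rows of a matrix $\Xi$, whose columns are $\xi_1,\dots,\xi_n\in\{\pm1\}^m$. The load is $\alpha=m/n$. A state $x\in\{\pm1\}^n$ has *overlaps* $M(x)=\Xi x/n$. The *field* at neuron $i$ is
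$$h_i(x)=\frac1n\sum_{j\ne i}\langle\xi_i,\xi_j\rangle x_j=\langle\xi_i,M(x)\rangle-\alpha x_i .$$
The update is $T(x)_i=\operatorname{sign}h_i(x)$, with ties broken arbitrarily.

We write $\operatorname{dist}$ for the Hamming distance divided by $n$, $\|\cdot\|$ for the Euclidean norm, and $H(s)=s\ln(e/s)$. An event holds *with high probability* if its probability tends to $1$ as $n\to\infty$.

Fix a *target* pattern. Multiplying each neuron by its target bit preserves the dynamics, so we may assume that the target is the all-ones vector $\mathbf 1$. Then $\xi_i=(1,\zeta_i)$, where the $\zeta_i$ are independent copies of a uniform $\zeta\in\{\pm1\}^{m-1}$.

Let $A=\{i:x_i=-1\}$ be the set of errors. Put $a=|A|/n$, $c_A=\frac1n\sum_{i\in A}\zeta_i$ and $\bar\zeta=\frac1n\sum_i\zeta_i$. Then
$$h_i(x)=1-2a-2\langle\zeta_i,\;c_A-\bar\zeta/2\rangle-\alpha x_i. \tag{1}$$

Let $\sigma\in\{0,\pm1\}^{m-1}$ have exactly three nonzero entries. The *tie state* $x^\sigma$ is the state with error set $I_\sigma=\{i:\langle\sigma,\zeta_i\rangle=3\}$, which has about $n/8$ elements. At every $i\in I_\sigma$, the target and the three selected patterns contribute the same amount to $h_i(x^\sigma)$:
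$$D_\sigma=\frac1n\sum_{j=1}^n x^\sigma_j\,\bigl(1+\langle\sigma,\zeta_j\rangle\bigr).$$
The summands equal $-4,2,0,-2$ with probabilities $\frac18,\frac38,\frac38,\frac18$. Hence $D_\sigma$ has mean zero, which explains the name.

## Fractional Attacks

In this section, we study one update in the limit of small load.

**Convex hull.** The convex hull of the attacks of a given size consists of the attacks that flip each bit fractionally, with the same total. A linear function is maximized over this hull by taking its largest contributions (Shapira and Drachsler-Cohen 2025). We apply these two facts to the cube of neuron types $\zeta$.

A *fractional attack* is a function $f:\{\pm1\}^k\to[0,1]$, where $k\ge3$. For uniform $\zeta$, define
$$a(f)=\mathbb E f(\zeta),\qquad c(f)=\mathbb E[f(\zeta)\zeta],\qquad \beta(f)=\Pr\bigl[\langle c(f),\zeta\rangle\ge\tfrac12-a(f)\bigr].$$
By Equation (1), $\beta(f)$ is the idealized fraction of neurons that may be wrong after one update.

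**Illustration.** Let $f$ be the indicator of $\zeta_1=\zeta_2=\zeta_3=1$. Then $a(f)=\frac18$ and $c(f)=(\frac18,\frac18,\frac18,0,\dots)$. The threshold $\frac38$ is reached, with equality, exactly on the support of $f$. Thus $\beta(f)=a(f)$, and no inequality of the form $\beta(f)<a(f)$ can hold for all attacks of size $1/8$. To pass this size, we must isolate this attack.

**Theorem.** The three largest entries of $c(f)$ distinguish it from the other attacks.

**Theorem 1.** *Let $f$ be a fractional attack with $a=a(f)\in(0,\frac17)$.*

1. *If the three largest values $|c_j(f)|$ sum to less than $\frac12-a$, then $\beta(f)\le a/\bigl(1+2(\frac17-a)\bigr)$.*
2. *Otherwise, $a\ge\frac18$ and $\beta(f)-\frac18\le0.99\,(a-\frac18)$.*

*Proof.* After permuting and negating coordinates, $c_1(f)\ge c_2(f)\ge\dots\ge0$. Put
$$y=\frac{c(f)}{\frac12-a},\qquad X=\langle y,\zeta\rangle,\qquad V=\|y\|^2 .$$
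Then $\beta=\beta(f)=\Pr[X\ge1]$. Also $y_j\le a/(\frac12-a)\le\frac25$.

- Suppose $y_1+y_2+y_3<1$, and let $a_0=\min(a,\beta)$. Lemma 1 (appendix) gives $a_0+\mathbb E(X-1)_+\le\frac5{14}V$. Therefore
$$(\tfrac12-a)V=\mathbb E[fX]\le a+\mathbb E(X-1)_+\le a-a_0+\tfrac5{14}V .$$
By Chebyshev's inequality and symmetry, $V\ge2\beta$. Thus $a-a_0\ge2\beta(\frac17-a)$. If $\beta>0$, this forces $a_0=\beta$ and gives the first claim. If $\beta=0$, the claim is trivial.
- Suppose $y_1+y_2+y_3\ge1$. The second claim is then Lemma 2 (appendix). ∎

## The Radius of Attraction

In this section, we return to the finite network. We prove the lower bound, then the upper bound, and then compare with a network of four patterns.

### Recall Below $1/7$

**Theorem 2.** *Fix $\rho<\frac17$.*

1. *For every $\varepsilon>0$ there are $\alpha_0,K>0$ with the following property. If $\ln^3n\le m\le\alpha_0n$, then with high probability, for every $\mu$ and every $x$ with $\operatorname{dist}(x,\xi^\mu)\le\rho$,*
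$$\operatorname{dist}(T^t(x),\xi^\mu)\le\varepsilon\quad\text{for all }t\ge K\ln\ln n .$$
2. *Fix $\delta\in(0,1)$. If $\ln^3n\le m\le(1-\delta)n/(4\ln n)$, then with high probability, for every such $\mu$ and $x$,*
$$T^t(x)=\xi^\mu\quad\text{for all }t\ge2\log_2n .$$

*Proof.* We may assume that $\rho>\frac18$ and that $\varepsilon$ is small. Lemma 3 (appendix) lists four properties (P1)–(P4) that hold with high probability for all targets at once. We assume them, with a sufficiently small accuracy parameter.

- *Approximate recall.* Lemma 4 (appendix) transfers Theorem 1 to the finite network. It gives $\gamma>0$ such that a state at distance $a\le\rho$ from the target moves to distance at most $\max(a-\gamma,\varepsilon)$, unless it is within $\varepsilon/2$ of a tie state.

  In the exceptional case, Lemma 5 (appendix) shows that the trajectory reaches distance at most $\frac18-0.7\varepsilon$ within $O(\ln\ln n)$ steps. By (P1), no state at that distance or less is within $\varepsilon/2$ of a tie state. From then on, Lemma 4 applies at every step without the exception. This proves the first claim.

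- *Exact recall.* The number $nh_i(\mathbf 1)$ equals $n-1$ plus a sum of $(n-1)(m-1)$ independent signs. Hoeffding's inequality gives
$$\Pr[h_i(\mathbf 1)<\delta/4]\le n^{-(2-o(1))(1-\delta/4)^2/(1-\delta)}=o(n^{-2}).$$
So with high probability $h_i(\mathbf 1)\ge\delta/4$ for all neurons and targets.

  Let $x$ and $T(x)$ be at distances $a\le\varepsilon$ and $a'$ from the target. Every wrong neuron $i$ of $T(x)$ satisfies
$$\delta/4\le h_i(\mathbf 1)-h_i(x)\le\langle\xi_i,M(\mathbf 1)-M(x)\rangle .$$
By (P2) and (P3), $a'\delta^2/16\le96\,a\,(\alpha+H(a))$. Here $\alpha\to0$. Hence $a'\le a/2$ if $\varepsilon$ is small enough in terms of $\delta$. After the steps of the first claim, another $\lfloor\log_2n\rfloor+1$ steps remove all errors. ∎

### An Attack Above $37/224$

**Theorem 3.** *For every $\rho>\frac{37}{224}$ there is $\alpha_0>0$ with the following property. If $6\le m\le\alpha_0n$, then with high probability every pattern $\xi^\mu$ has a state $x$ with $\operatorname{dist}(x,\xi^\mu)\le\rho$ and $\operatorname{dist}(T^t(x),\xi^\mu)\ge\frac16$ for all $t\ge1$.*

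*Proof outline (the appendix has the full proof).* Take five patterns other than the target, and let $S_i$ be the sum of their bits at neuron $i$. The set $\{S_i\ge3\}$ has density $\frac3{16}$, and the state that is wrong on this set is stable with a constant margin. The adversary flips the neurons with $S_i=5$ and part of those with $S_i=3$. Once the total exceeds $\frac{37}{224}$, the network flips the rest of the set. ∎

### Comparison with Four Patterns

Theorem 2 is false without a lower bound on $m$. We include a proof of the classical obstruction for completeness.

**Observation 1.** *If $m=4$, then with high probability every pattern has a fixed point at distance $\frac18+o(1)$.*

There are eight tie states. Outside $I_\sigma$, the field of $x^\sigma$ is $\frac34-\frac14\langle\sigma,\zeta_i\rangle+o(1)>0$. On $I_\sigma$, it is $D_\sigma+4/n$.

Each neuron contributes $-4+3\cdot2+3\cdot0-2=0$ to $n\sum_\sigma D_\sigma$, so this sum vanishes. By the central limit theorem, a given $\sigma$ has $|D_\sigma|\ge n^{-3/4}$ with high probability. Thus some $\sigma$ has $D_\sigma\le-n^{-3/4}/7$, and its tie state is a fixed point.

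## Related Work

McEliece et al. (1987) and Burshtein (1994) analyze recall from random errors. Newman (1988) proves that energy barriers surround the patterns at a small linear load. The closest work is that of Komlós and Paturi (1988). They prove radius $0.024$ for $m<n/(4\ln n)$, with convergence in $O(\log\log n)$ steps, and approximate recall at a small linear load. Our exact-recall step is a local contraction argument of their kind. Löwe and Vermet (2015) obtain an unspecified positive radius on a broad class of graphs. Gaikwad (2026) studies adversarial errors in higher-order memories under separation assumptions. The states in Theorem 3 and Observation 1 are mixture states in the sense of Amit, Gutfreund, and Sompolinsky (1985).

The quantity $\|c(f)\|^2$ is the level-1 Fourier weight of $f$. Yu (2025) bounds it at all densities, and Fang and Huang (2026) show that subcubes maximize it at density $1/8$. We do not use these bounds, since we control the norm of $c(f)$ and the tail of $\langle c(f),\zeta\rangle$ jointly. Lemma 1 uses two techniques from work on Tomaszewski's problem. One is stopping a sum of signs sorted by weight (Ben-Tal, Nemirovski, and Roos 2002). The other is conditioning on the largest weights before a second-moment bound (Keller and Klein 2022).

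Shapira and Drachsler-Cohen (2025) describe the convex hull of an $\ell_0$-ball in a box and maximize linear functions over it by a top-$t$ sum, extending Chiang et al. (2020). Lemma 4 uses this sum as a support function.

## Conclusion

With at least $\ln^3n$ patterns and a load below the perfect-recall capacity, the radius of attraction of the Hopfield network lies in $[\frac17,\frac{37}{224}]$. In particular, it exceeds $1/8$. Its exact value remains open, as do the cases of asynchronous updates and of slowly growing $m$.

## Appendix: Proofs

We repeatedly use that a weighted sum $R$ of independent uniform signs is symmetric and satisfies $\mathbb ER^4\le3(\mathbb ER^2)^2$. In Lemmas 1 and 2, $\zeta_j$ is the $j$-th coordinate of $\zeta$.

**Lemma 1.** *Let $X=\sum_jy_j\zeta_j$ and $V=\|y\|^2$, where $\frac25\ge y_1\ge y_2\ge\dots\ge0$ and $y_1+y_2+y_3<1$. If $a_0\le\min(\frac17,\Pr[X\ge1])$, then*
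$$a_0+\mathbb E(X-1)_+\le\tfrac5{14}V .$$

*Proof.* Put $\beta=\Pr[X\ge1]$ and $U=\mathbb E[X\mathbf 1_{X\ge1}]$. The left side equals $U-(\beta-a_0)$. We consider two cases.

**Case $y_3\le0.15$.** Reveal the signs in order, and stop at the first partial sum $p\ge0.85$, if there is one. The event $X\ge1$ implies that we stop. The first two partial sums are at most $0.8$, and later steps are at most $0.15$. Hence $p<1$.

Given the revealed signs and the absolute value $r$ of the remaining sum, $X$ is uniform on $p\pm r$. We claim that
$$(p+r)\mathbf 1_{p+r\ge1}\le\tfrac57\bigl[(p+r)^2+(p-r)_+^2\bigr].$$
We may assume that $p+r=1+z$ with $z\ge0$. Then $p-r\ge0.7-z$, so it suffices to show
$$(0.7-z)_+^2+(1+z)(z-0.4)\ge0 .$$
This is clear for $z\ge0.4$. For $z<0.4$, the left side equals $2(z-0.2)^2+0.01$. Averaging the claim gives $U\le\frac57\mathbb EX_+^2=\frac5{14}V$.

**Case $y_3>0.15$.** Condition on $r=|\sum_{j\ge4}y_j\zeta_j|$. Then $X$ is uniform on the 16 values $\omega_1y_1+\omega_2y_2+\omega_3y_3\pm r$, for $\omega\in\{\pm\}^3$. Since $y_1+y_2+y_3<1$, only values with $+r$ can reach $1$. Let $N$ be the number of values that are at least $1$, and let $\Sigma$ be their sum. We claim that
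$$Z:=\Sigma-\tfrac N6-\tfrac{40}7\,(r^2+y_1^2+y_2^2+y_3^2)\le-\tfrac8{21}. \tag{2}$$

The values are ordered by their sign vectors as follows:
$$(+{+}+)\ \ge\ (+{+}-)\ \ge\ (+{-}+)\ \ge\ \{(-{+}+),\,(+{-}-)\}\ \ge\ (-{+}-)\ \ge\ (-{-}+)\ \ge\ (-{-}-).$$
So $N$ determines which values reach $1$, except that there are two options for $N=4$.

In each option, $\Sigma$ is a linear form in $(r;y_1,y_2,y_3)$. The table lists its coefficients. For $N\ge1$, it also lists a multiplier $\lambda\ge0$ and a linear form $\ell$ that is an average of some of the values reaching $1$. Thus $\ell\ge1$ and $Z\le Z+\lambda(\ell-1)$.

Let $(k_0;k_1,k_2,k_3)$ be the coefficients of $\Sigma+\lambda\ell$. Maximizing over $r\in\mathbb R$ and $y_j\in[\frac3{20},\frac25]$ separately gives
$$Z\le\tfrac7{160}k_0^2+\sum_{j=1}^3\psi(k_j)-\lambda-\tfrac N6,\qquad
\psi(k)=\begin{cases}\frac3{20}k-\frac9{70}&k\le\frac{12}7,\\[2pt] \frac7{160}k^2&\frac{12}7\le k\le\frac{32}7,\\[2pt] \frac25k-\frac{32}{35}&k\ge\frac{32}7.\end{cases}$$
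The last column is this bound, rounded up.

| $N$ | $\Sigma$ | $\ell$ | $\lambda$ | Bound on $Z$ |
|---|---|---|---|---|
| 0 | $(0;0,0,0)$ | none | 0 | $-0.385$ |
| 1 | $(1;1,1,1)$ | $(1;1,1,1)$ | 2 | $-0.59$ |
| 2 | $(2;2,2,0)$ | $(1;1,1,-1)$ | 2 | $-0.66$ |
| 3 | $(3;3,1,1)$ | $(1;1,0,0)$ | 4 | $-0.42$ |
| 4 | $(4;2,2,2)$ | $(1;\frac13,\frac13,\frac13)$ | 4 | $-0.40$ |
| 4 | $(4;4,0,0)$ | $(1;1,-1,-1)$ | 6 | $-1.26$ |
| 5 | $(5;3,1,1)$ | $(1;0,0,0)$ | 6 | $-1.10$ |
| 6 | $(6;2,2,0)$ | $(1;0,0,0)$ | 5 | $-0.48$ |
| 7 | $(7;1,1,1)$ | $(1;-\frac13,-\frac13,-\frac13)$ | 6 | $-0.60$ |
| 8 | $(8;0,0,0)$ | $(1;-1,-1,-1)$ | 6 | $-1.84$ |

Since $\frac8{21}<0.381$, this proves (2). We have $\mathbb E\Sigma=16U$, $\mathbb EN=16\beta$ and $\mathbb Er^2+y_1^2+y_2^2+y_3^2=V$. Taking expectations in (2) gives $U-\frac\beta6+\frac1{42}\le\frac5{14}V$. Finally,
$$U-(\beta-a_0)\le U-\tfrac{\beta-a_0}6\le U-\tfrac\beta6+\tfrac1{42}.\qquad∎$$

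**Lemma 2.** *In the notation of the proof of Theorem 1, suppose that $y_1+y_2+y_3=1+\theta$ with $\theta\ge0$. Put $d=8a-1$. Then $d\ge0$ and $8\beta-1\le0.99\,d$.*

*Proof.* **The attack is close to a subcube.** For $\omega\in\{\pm\}^3$, let $f_\omega$ be the mean of $f$ given $(\zeta_1,\zeta_2,\zeta_3)=\omega$. Let $|\omega|$ be the number of minus signs, and put $b=\sum_\omega|\omega|f_\omega$.

We have $\sum_\omega f_\omega=1+d$ and $8(\frac12-a)=3-d$. Computing $8(c_1+c_2+c_3)$ in two ways gives $3(1+d)-2b=(3-d)(1+\theta)$. That is,
$$b=2d-\tfrac12(3-d)\theta .$$
Since $b\ge0$, we get $d\ge0$. Since $d\le\frac17$, we have $3-d\ge20d$. It follows that $\theta\le\frac15$ and $b\le2d(1-5\theta)$. Moreover, $1-f_{+++}\le b-d\le b/2$.

**The remaining weights are small.** Let $R=\sum_{j\ge4}y_j\zeta_j$ and $\nu^2=\mathbb ER^2$. For a function $g$ with values in $[0,1]$, Hölder's inequality gives
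$$\mathbb E[gR]\le(\mathbb Eg)^{3/4}(\mathbb ER_+^4)^{1/4}\le(\tfrac32)^{1/4}\,\nu\,(\mathbb Eg)^{3/4}.$$
Since $\mathbb E[gR]=\mathbb E[(1-g)(-R)]$, the same bound holds with $1-\mathbb Eg$ in place of $\mathbb Eg$.

We apply the second form to $f$ given $\omega=(+{+}+)$, and the first form given every other $\omega$. Because $8\,\mathbb E[fR]=(3-d)\nu^2$, we obtain
$$(3-d)\,\nu\le(\tfrac32)^{1/4}\Bigl[(b/2)^{3/4}+\sum_{|\omega|\ge1}f_\omega^{3/4}\Bigr].$$
By Hölder's inequality again, the last sum is at most $b^{3/4}(3+\frac38+\frac1{27})^{1/4}$. The bracket is therefore at most $1.954\,b^{3/4}$. With $3-d\ge\frac{20}7$, this gives $\nu^4\le b^3/3$. Hence
$$\Pr[R\ge t]\le\frac{3\nu^4}{2t^4}\le\frac{b^3}{2t^4}\qquad\text{for }t>0 .$$

**The tail.** We have $8\beta=\sum_\omega\Pr[R\ge t_\omega]$, where $t_\omega=1-\sum_{j\le3}\omega_jy_j$. Since $t_{+++}+t_{++-}=2(1-y_1-y_2)>0$, symmetry shows that these two terms sum to at most $1$.

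For the other six terms, note that $y_1\in[\frac13,\frac25]$. Thus
$$t_{+-+}\ge1-y_1,\qquad t_{-++}=2y_1-\theta\ge2y_1(1-\tfrac32\theta),\qquad t_\omega\ge2-2y_1\ge1.2\ \text{ for }|\omega|\ge2 .$$
The convex function $(1-y)^{-4}+(2y)^{-4}$ is at most $10.16$ at both ends of $[\frac13,\frac25]$. Also $4\cdot1.2^{-4}\le1.93$. So the six values $t_\omega^{-4}$ sum to at most $12.09\,(1-\frac32\theta)^{-4}$.

Finally, $(1-5\theta)^3\le(1-5\theta)^2\le(1-\frac32\theta)^4$. Therefore
$$8\beta-1\le4\cdot12.09\,d^3\le\tfrac{48.36}{49}\,d\le0.99\,d.\qquad∎$$

**Lemma 3.** *For every $\eta>0$ there is $\alpha_0>0$ such that, if $m\le\alpha_0n$, the following hold with high probability for every target.*

- **(P1)** *For every halfspace $B\subseteq\{\pm1\}^{m-1}$, the fraction of neurons with $\zeta_i\in B$ is within $\eta$ of $\Pr[\zeta\in B]$.*
- **(P2)** *For every $u\in\mathbb R^m$, $\sum_i\langle\xi_i,u\rangle^2\le2n\|u\|^2$.*
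- **(P3)** *If $\operatorname{dist}(x,x')=s$, then $\|M(x)-M(x')\|^2\le48\,s\,(\alpha+H(s))$.*
- **(P4)** *If also $m\ge\ln^3n$, every tie state has $|D_\sigma|\le\Delta:=16\sqrt{\ln n/n}$, and its vector $w^\sigma$ of overlaps with the other $m-4$ patterns satisfies $\alpha/2\le\|w^\sigma\|^2\le2\alpha$.*

A subcube is a halfspace of the cube. So is its intersection with a halfspace, as one sees by giving the fixed coordinates large weights. Thus (P1) covers these sets too.

*Proof.* **(P1).** The halfspaces have VC dimension at most $m$. By the Vapnik–Chervonenkis inequality (Devroye, Györfi, and Lugosi 1996, Theorem 12.5) and Sauer's lemma, (P1) fails for a given target with probability at most $8(en/m)^me^{-n\eta^2/32}$. For small $\alpha_0$, this is exponentially small in $n$.

**(P2).** For an absolute constant $C$, the operator norm of $\Xi$ is at most $\sqrt n+C(\sqrt m+t)$ with probability at least $1-2e^{-t^2}$ (Vershynin 2018, Theorem 4.6.1). Take $t=n^{1/4}$.

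**(P3).** Write $x-x'=2v$, where $v\in\{0,\pm1\}^n$ has $k\ge1$ nonzero entries. The entries of $\Xi v$ are independent sums of $k$ signs, so $\mathbb E\exp(\|\Xi v\|^2/4k)\le2^{m/2}$. Hence
$$\Pr\bigl[\|\Xi v\|^2>4k\,(m+3k\ln(en/k))\bigr]\le(en/k)^{-3k}.$$
There are at most $(en/k)^{2k}$ such vectors $v$, and $\sum_{k=1}^n(en/k)^{-k}\to0$. Properties (P2) and (P3) do not depend on the target.

**(P4).** There are at most $8m^4$ tie states over all targets. Hoeffding's inequality gives $\Pr[|D_\sigma|>\Delta]\le2n^{-8}$. The state $x^\sigma$ is independent of the other $m-4$ patterns. So $n\|w^\sigma\|^2$ is a sum of $m-4$ independent variables with mean one and bounded subexponential norm. By Bernstein's inequality, it leaves $[m/2,2m]$ with probability $e^{-\Omega(m)}$. A union bound completes the proof. ∎

**Lemma 4.** *Fix $\rho<\frac17$ and $\varepsilon>0$. There is $\gamma>0$ with the following property. Suppose that (P1) and (P2) hold, with $\eta$ and $\alpha$ small enough, and that $m\ge4$. Then every $x$ with $a=\operatorname{dist}(x,\mathbf 1)\le\rho$ either satisfies $\operatorname{dist}(T(x),\mathbf 1)\le\max(a-\gamma,\varepsilon)$ or is within $\varepsilon/2$ of a tie state.*

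*Proof.* Here $o(1)$ denotes a quantity that tends to $0$ with $\eta$ and $\alpha$, uniformly in $n$, $m$ and $x$.

**Passing to a fractional attack.** For a unit vector $u$, put $S=\langle u,\zeta\rangle$ and $S_i=\langle u,\zeta_i\rangle$. By (P1), (P2) and Chebyshev's inequality,
$$\int_{\mathbb R}\Bigl|\tfrac1n|\{i:S_i>t\}|-\Pr[S>t]\Bigr|\,dt\le\int_{\mathbb R}\min(\eta,2/t^2)\,dt\le6\sqrt\eta. \tag{3}$$
In particular, $\|\bar\zeta\|\le6\sqrt\eta$.

The set $\mathcal K=\{c(f):a(f)=a\}$ is convex and compact. The maximum of $\langle u,\cdot\rangle$ over $\mathcal K$ is attained by putting $f$ on the largest values of $S$. It equals $a\tau+\mathbb E(S-\tau)_+$, where $\tau$ is an upper $a$-quantile of $S$. By (3),
$$\langle u,c_A\rangle\le a\tau+\tfrac1n\sum_i(S_i-\tau)_+\le a\tau+\mathbb E(S-\tau)_++6\sqrt\eta .$$
This holds for every unit vector $u$. By separation, some $f_0$ has $a(f_0)=a$ and $\|c(f_0)-c_A\|\le6\sqrt\eta$.

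Let $v=c_A-\bar\zeta/2$, so that $\|v-c(f_0)\|\le9\sqrt\eta$. By (1), every wrong neuron of $T(x)$ has $\langle\zeta_i,v\rangle\ge\frac12-a-\frac\alpha2$. Put $\kappa=\alpha+2\eta^{1/4}$. By (P1) and Chebyshev's inequality,
$$a':=\operatorname{dist}(T(x),\mathbf 1)\le\Pr\bigl[\langle c(f_0),\zeta\rangle\ge\tfrac12-a-\tfrac\kappa2\bigr]+81\sqrt\eta+\eta .$$

Define $f=(1-\kappa)f_0+\kappa$. Then $c(f)=(1-\kappa)c(f_0)$ and $\frac12-a(f)=(1-\kappa)(\frac12-a)-\frac\kappa2$. So the event above is contained in the event that defines $\beta(f)$. We conclude that
$$a'\le\beta(f)+o(1),\qquad a(f)=a+o(1),\qquad\|c(f)-c_A\|=o(1).$$

**Applying Theorem 1.** Both claims of the theorem give $\beta(f)\le a(f)$. Thus $a\le\varepsilon/2$ implies $a'\le\varepsilon$. For $a>\varepsilon/2$, there are three cases.

- The first claim applies. Then $a'\le a-\frac\varepsilon2(\frac17-\rho)+o(1)$.
- The second claim applies and $a\ge\frac18+\frac\varepsilon{10}$. Then $a'\le a-\frac\varepsilon{1000}+o(1)$.
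- The second claim applies and $a<\frac18+\frac\varepsilon{10}$. Let $\sigma$ carry the signs of the three entries of $c(f)$ of largest absolute value. Then $\langle\sigma,c_A\rangle\ge\frac12-a-o(1)$, so
$$\tfrac2n|A\setminus I_\sigma|\le\tfrac1n\sum_{i\in A}\bigl(3-\langle\sigma,\zeta_i\rangle\bigr)\le4(a-\tfrac18)+o(1).$$
By (P1), $|I_\sigma|/n=\frac18+o(1)$. Therefore
$$\operatorname{dist}(x,x^\sigma)=\tfrac1n\bigl(2|A\setminus I_\sigma|+|I_\sigma|-|A|\bigr)\le3(a-\tfrac18)+o(1)\le\tfrac\varepsilon2.\qquad∎$$

**Lemma 5.** *Fix $\varepsilon\in(0,1)$ with $96H(\varepsilon)\le10^{-3}$. Suppose that (P1)–(P4) hold, with $\eta$ and $\alpha$ small enough, $m\ge\ln^3n$, and $n$ large enough. If $\operatorname{dist}(x,x^\sigma)\le\varepsilon$, then $\operatorname{dist}(T^t(x),\mathbf 1)\le\frac18-0.7\varepsilon$ for some $t\le\lceil\log_2\log_2n\rceil+2$.*

*Proof.* Write $x^{(t)}=T^t(x)$. Let $q_tn$ be the number of its correct neurons in $I_\sigma$, and let $q_t'n$ be the number of its wrong neurons outside $I_\sigma$. Call time $t$ *near* if $q_t+q_t'\le\varepsilon$. Time $0$ is near.

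Let $w_t$ be the overlaps of $x^{(t)}$ with the $m-4$ patterns that do not define $x^\sigma$. Let $\zeta_i'$ be the corresponding part of $\zeta_i$. Then
$$h_i(x^{(t)})=g_i+\langle\zeta_i',w_t\rangle-\alpha x_i^{(t)},$$
where $g_i$ is the contribution of the four defining patterns. Suppose that $t$ is near.

**Neurons outside $I_\sigma$.** By (P1), $g_i\ge\frac34-\frac14\langle\sigma,\zeta_i\rangle-8\varepsilon-O(\eta)\ge\frac13$. Such a neuron is wrong at time $t+1$ only if $\langle\zeta_i',w_t\rangle\le-\frac14$. So (P2) gives
$$q_{t+1}'\le32\|w_t\|^2. \tag{4}$$
By (P3) and (P4),
$$\|w_t\|^2\le4\alpha+96\,\varepsilon\,(\alpha+H(\varepsilon))\le\varepsilon/320 .$$
Hence $q_{t+1}'\le\varepsilon/10$. If $t+1$ is not near, then $q_{t+1}>0.9\varepsilon$, and
$$\operatorname{dist}(x^{(t+1)},\mathbf 1)\le\tfrac18+\eta-0.8\varepsilon\le\tfrac18-0.7\varepsilon .$$
It remains to show that the times $0,\dots,t_0+2$ cannot all be near, where $t_0=\lceil\log_2\log_2n\rceil$.

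**Neurons inside $I_\sigma$.** Let $i\in I_\sigma$, and start from $x^\sigma$. Correcting a neuron of $I_\sigma$ raises $g_i$ by $8/n$. Corrupting any other neuron lowers $g_i$ by at most $4/n$. Thus $g_i\ge-\Delta+8q_t-4q_t'$. We claim that if $t$ and $t+1$ are both near, then
$$8q_t+\tfrac12\|w_t\|\le4q_t'+\Delta. \tag{5}$$

Suppose not. Then every wrong neuron $i\in I_\sigma$ with $\langle\zeta_i',w_t\rangle\ge\frac12\|w_t\|$ has a positive field. By the Paley–Zygmund inequality and symmetry, $\Pr[\langle\zeta',w\rangle\ge\frac12\|w\|]\ge\frac3{32}$ for every $w$. So (P1) gives $q_{t+1}\ge\frac3{256}-\eta-\varepsilon>\varepsilon$. This contradiction proves (5).

**The interference cannot stay cancelled.** Suppose that the times $0,\dots,t_0+2$ are all near. By (4) and (5),
$$\|w_t\|\le256\|w_{t-1}\|^2+2\Delta\qquad\text{for }1\le t\le t_0+1 .$$
The numbers $b_t=512\|w_t\|$ satisfy $b_0\le\frac12$ and $b_t\le\max(b_{t-1}^2,2048\Delta)$. Hence $\|w_t\|\le4\Delta$ for $t\in\{t_0,t_0+1\}$.

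At $t=t_0+1$, (4) and (5) then give $q_t+q_t'\le768\Delta^2+\Delta/8\le\Delta$. Comparing $w_t$ with $w^\sigma$ through (P3) and (P4), we get
$$\sqrt{\alpha/2}\le4\Delta+\sqrt{48\Delta(\alpha+H(\Delta))}=O\Bigl(\frac{\ln n}{\sqrt n}\Bigr)+o(\sqrt\alpha).$$
For large $n$, this contradicts $\alpha\ge\ln^3n/n$. ∎

*Proof of Theorem 3.* Fix $a$ with $\frac{37}{224}<a<\min(\rho,\frac3{16})$. We choose a small $\varepsilon$, then $\eta$, and then $\alpha_0$. We assume (P1)–(P3).

Let $S_i$ be the sum of the first five entries of $\zeta_i$. These entries split the neurons into 32 cells, each of density $\frac1{32}\pm\eta$. Let $x^\circ$ be the state with error set $\{S_i\ge3\}$. Let $x$ be wrong on the cell with $S_i=5$, and on the first $\lfloor(a-\frac1{32})n/5\rfloor$ neurons of each of the five cells with $S_i=3$. Then $\operatorname{dist}(x,\mathbf 1)\le a+\eta\le\rho$.

Both states depend only on six patterns. By Bernstein's inequality, their overlaps with the remaining patterns have squared norm at most $2\alpha_0$, except with probability $e^{-\Omega(\alpha_0n)}$. So this holds for all targets with high probability.

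**The first step.** Each of the first five entries of $c_A$ equals $\frac15(3a+\frac1{16})+O(\eta)$. By (1), the six patterns contribute to $h_i(x)$ the amount
$$1-2a-\tfrac25\bigl(3a+\tfrac1{16}\bigr)S_i+O(\eta).$$
Up to the error term, this is at least $\frac38$ when $S_i\le1$. When $S_i\ge3$, it is at most $-\theta$, where $\theta=\frac{28}5(a-\frac{37}{224})\in(0,\frac18)$.

Thus $T(x)_i\ne x_i^\circ$ only if the remaining patterns contribute at least $\theta/2$ in absolute value. By (P2), $\operatorname{dist}(T(x),x^\circ)\le16\alpha_0/\theta^2\le\varepsilon$.

**The later steps.** The same computation with $a=\frac3{16}$ applies to $x^\circ$. It shows that the six patterns contribute to $h_i(x^\circ)$ with the sign of $x_i^\circ$ and with margin $\frac18-O(\eta)$.

Let $\operatorname{dist}(z,x^\circ)\le\varepsilon$. At $z$, this margin is at least $\frac18-12\varepsilon-O(\eta)\ge\frac1{10}$. By (P3), the overlaps $w$ of $z$ with the remaining patterns satisfy
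$$\|w\|^2\le4\alpha_0+96\,\varepsilon\,(\alpha_0+H(\varepsilon)).$$
A neuron with $T(z)_i\ne x_i^\circ$ needs a contribution of absolute value at least $\frac1{16}$ from those patterns. By (P2), $\operatorname{dist}(T(z),x^\circ)\le512\|w\|^2\le\varepsilon$.

By induction, $T^t(x)$ stays within $\varepsilon$ of $x^\circ$ for all $t\ge1$. Its distance from the target is therefore at least $\frac3{16}-\eta-\varepsilon\ge\frac16$. ∎
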